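# A SHORT CONVERGENCE PROOF FOR NONMONOTONE CURVILINEAR STABILIZATION IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Lucidi, Rochetich, and Roma for their nonmonotone curvilinear stabilization algorithm. The assumptions are theirs: the objective function is twice continuously differentiable, the initial level set is compact, and the search directions are bounded and satisfy their descent and curvature conditions along every sequence of iterations. All the conclusions are recovered, including second order stationarity of every limit point. The usual backward induction from the iterates that attain the reference value is replaced by one passage to the limit in a window of consecutive points.

**Key words.** unconstrained optimization, nonmonotone stabilization, curvilinear linesearch, negative curvature direction, global convergence

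**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

This paper concerns the convergence analysis of linesearch methods for the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$.

McCormick [11] and Moré and Sorensen [12] obtained convergence to points satisfying the second order necessary conditions by searching along the curve

$$x_k+\alpha^2s_k+\alpha d_k,$$

with $s_k$ of Newton type and $d_k$ of negative curvature. Grippo, Lampariello, and Lucidi relaxed the descent requirement of Newton-type methods in two ways. In [5] a new function value is compared with the largest of several earlier ones, called the reference value. In [6] short steps may also be taken without evaluating $f$. Ferris, Lucidi, and Roma [3] combined these devices with the curvilinear search. Lucidi, Rochetich, and Roma [10, Theorem 2.1] then proved convergence of the resulting Algorithm NMC under a weaker condition on $d_k$, designed for large problems.

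The main difficulty in such results is to show that the steps tend to zero. The standard argument, which goes back to [5], selects the iterates attaining the reference value. It proves by induction that their first, second, and further predecessors have vanishing steps and the same limiting function value, and then checks that these predecessors cover the whole sequence. This argument is used in [10] and remains in use in recent work; see [8, Appendix A], [9, Lemma 3.7], and [15, Proposition 1]. Shorter arguments exist for other statements. Dai [2] assumes a Lipschitz gradient and directions comparable with the gradient, and [4, Theorem 3.1] gives first order stationarity along a subsequence.

Our purpose is to prove the whole theorem of [10] without that induction. We pass to the limit in a window of points as long as the memory of the algorithm and examine the first entry of the limit at which $f$ is largest. If the steps did not tend to zero, the window could be chosen so that this entry is reached by a nonvanishing step. The linesearch rules this out.

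The closest idea known to us is in Qian and Pan [14, Lemma 3.2(iv)]; see also [9, Lemma 3.8]. They treat the special case in which the reference value is eventually constant, and observe that a nonzero step would then put an entire window below that value. Passing to the limit first makes an observation of this kind work in general.

In section 2 we state the algorithm and the theorem. In section 3 we compare the proof with earlier ones. The complete proof is in the appendix and uses no result from the papers cited.

## 2. Globalization algorithm

We describe Algorithm NMC of [10] by *stages*. Stage $j$ leads from $y_j$ to $y_{j+1}$, where $y_0,y_1,\dots$ are the points whose function values enter the reference value. At a point from which it may move, the algorithm computes one pair of directions $(s,d)$, and we call $\|s\|+\|d\|$ the *size* of the pair. The pair at $y_j$ is denoted by $(\bar s_j,\bar d_j)$, and we put

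$$q_j=g(y_j)^T\bar s_j+\tfrac12\,\bar d_j^{\,T}H(y_j)\bar d_j .$$

**ALGORITHM NMC.**

*Data:* $y_0=x_0$, $\Delta=\Delta_0>0$, $\delta,\sigma\in(0,1)$, $\gamma\in(0,\frac12)$, and integers $N\ge1$, $M\ge0$.

The algorithm stops as soon as it is at a point where $g=0$ and $H$ is positive semidefinite. Until then, stage $j=0,1,\dots$ runs as follows.

*Step 1: Reference value.* Start at $x=y_j$ and set

$$R_j=\max_{0\le i\le\min\{j,M\}}f(y_{j-i}). \tag{2.1}$$

*Step 2: Automatic steps.* While this stage has taken fewer than $N$ steps and the pair $(s,d)$ at $x$ has size at most $\Delta$, replace $x$ by $x+s+d$ and $\Delta$ by $\delta\Delta$.

*Step 3: Function control.* If Step 2 took at least one step and $f(x)<R_j$, end the stage with $y_{j+1}=x$.

*Step 4: Linesearch.* Otherwise return to $y_j$, find the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ with

$$f(y_j+\alpha^2\bar s_j+\alpha\bar d_j)\le R_j+\gamma\alpha^2q_j, \tag{2.2}$$

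and end the stage with $y_{j+1}=y_j+\alpha^2\bar s_j+\alpha\bar d_j$.

*Remark* 2.1. This is the algorithm of [10] with its instructions regrouped. The counter $j$ is the same, while $y_j$ and $R_j$ are written there as $x_\ell$ and $f_j^R$. Our Step 2 collects the unit steps of their Steps 3(a) and 4(b). Our Step 3 is the function test of their Steps 3(b) and 4, and our Step 4 is their backtrack followed by their Step 5. Their Step 3(b) may record a point and start a linesearch from it at once. The pair at that point has size greater than $\Delta$, so here this is a new stage with no automatic steps.

Let $\{x_k\}$ list the points reached, in order, and let $(s_k,d_k)$ be the pair at $x_k$. Points abandoned on returning to $y_j$ may be kept in the list or deleted; the proof covers both conventions. The conditions of [10] on the directions are the following.

**CONDITION 1.** $g(x_k)^Ts_k\le0$, and if $g(x_k)^Ts_k\to0$, then $g(x_k)\to0$ and $s_k\to0$.

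**CONDITION 2.** If $s_k\to0$, then $g(x_k)\to0$.

**CONDITION 3.** $g(x_k)^Td_k\le0$ and $d_k^TH(x_k)d_k\le0$. If both $d_k^TH(x_k)d_k\to0$ and $g(x_k)\to0$, then $\min\{0,\lambda_{\min}(H(x_k))\}\to0$ and $d_k\to0$.

As noted in [10], Condition 2 may be replaced by a weaker one, which is the one we use.

**CONDITION 2′.** If $\|s_k\|+\|d_k\|\to0$, then $g(x_k)\to0$.

*Remark* 2.2. Each implication is understood along any sequence of the iterations to which the condition applies, including a constant sequence. We use constant sequences only to exclude $q_j=0$ in a linesearch. This exclusion is implicit in [10], where the strict decrease in Lemma A.1(b) depends on it, and the theorem is false without it. Indeed, take $f(x)=\|x\|^2$, $x_0\ne0$, $d_0=0$, and $s_0\perp x_0$ with $\|s_0\|>\Delta_0$. Then the first linesearch never ends.

**THEOREM 2.1** (Lucidi, Rochetich, and Roma [10]). *Suppose that $f\in C^2(\mathbb R^n)$ and that $\Omega_0=\{x: f(x)\le f(x_0)\}$ is compact. Suppose that the directions are bounded, that Condition 2 (or only 2′) and Condition 3 hold, and that Condition 1 holds for the directions used in linesearches. Then Algorithm NMC either stops at a point where $g=0$ and $H$ is positive semidefinite, or generates an infinite sequence $\{x_k\}$ with the following properties.*

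(a) *The sequence lies in a compact set. Each limit point $x_*$ is in $\Omega_0$, has $g(x_*)=0$ and $H(x_*)$ positive semidefinite, and is not a local maximum point of $f$.*

(b) *If $\Omega_0$ contains only finitely many stationary points, the sequence converges to one of them, and $H$ is positive semidefinite there.*

(c) *If $H$ is nonsingular at some limit point, the sequence converges to that point, which is a local minimum point.*

The proof is given in the appendix.

## 3. Comparison with earlier proofs

The proof in [10] rests on three lemmas, two of which are quoted from [3]. It refers to [6] for the exclusion of local maxima and to [13] for (b) and (c). The present proof has two short lemmas and includes all of these parts. The savings come from three changes.

- **There is no induction on predecessors.** The proof of [10, Lemma A.3] carries limits for the steps and the function values through an induction, and then transfers them to all the iterates. The most economical version of this argument that we know is [9, Lemma 3.7]. It allows discontinuous functions, but it retains both the induction and the transfer, and it requires sufficient decrease at every iteration, which automatic steps need not give. Our Lemma A.2 applies the decrease estimate once, at one position of a window.

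- **The linesearch is analyzed once.** In [10] the case in which the step sizes tend to zero is separated from the opposite case inside the induction, again after it, and again in the proof of the theorem. Our Lemma A.1 removes this distinction. We then obtain that the directions themselves tend to zero, and second order stationarity follows at once.

- **Automatic steps enter as one vanishing term.** When the iterations are grouped into stages, the reference value is the maximum over $M+1$ consecutive points, all in $\Omega_0$. The thinning lemma [10, Lemma A.2] and the second indexing of the reference values are not needed.

The other ingredients are classical. Grouping tentative steps into major iterations is customary for watchdog methods [1, 7]. Lemma A.1 is the usual lower bound for an Armijo step, obtained from the expansion underlying [11, 12]. Local maxima are excluded by the idea used in [5, 6]. The argument for (b) and (c) is Ostrowski's; see [13, section 14.1].

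## 4. Conclusions

Under the assumptions of Theorem 2.1, the convergence of Algorithm NMC comes from two facts. Stages of nonvanishing length eventually end a fixed amount below the reference value. On the other hand, every limit of a window of $M+1$ consecutive points $y_j$ contains a point at the limiting reference value. Together these facts force the lengths of the stages to zero, and all the assertions of the theorem follow.

## Appendix

Throughout, the assumptions of Theorem 2.1 hold. A *linesearch stage* is one that reaches Step 4. In such a stage both terms of $q_j$ are nonpositive. Hence Condition 1, followed by Condition 3, shows that along any sequence of linesearch stages

$$q_j\to0\quad\Longrightarrow\quad \|\bar s_j\|+\|\bar d_j\|\to0,\quad g(y_j)\to0,\quad \min\{0,\lambda_{\min}(H(y_j))\}\to0. \tag{A.1}$$

In particular $q_j<0$ in every linesearch stage, since otherwise the algorithm would have stopped at $y_j$ (see Remark 2.2). Every completed stage therefore satisfies

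$$f(y_{j+1})<R_j. \tag{A.2}$$

It follows that $R_{j+1}\le R_j$, and $f(y_j)\le R_j\le R_0$ gives $y_j\in\Omega_0$.

**LEMMA A.1.** *For each $c>0$ there is $\eta>0$ such that every linesearch with $q_j\le-c$ terminates and gives $f(y_{j+1})\le R_j-\eta$.*

*Proof.* The vectors $y_j,\bar s_j,\bar d_j$ are bounded, and $H$ is uniformly continuous on bounded sets. Taylor's formula therefore gives

$$f(y_j+\alpha^2\bar s_j+\alpha\bar d_j)=f(y_j)+\alpha\,g(y_j)^T\bar d_j+\alpha^2q_j+o(\alpha^2)$$

as $\alpha\downarrow0$, uniformly in $j$. The first two terms on the right have sum at most $R_j$. Fix a power $\beta$ of $\sigma$ so small that the remainder at $\alpha=\beta$ is at most $(1-\gamma)c\beta^2$ for all $j$. If $q_j\le-c$, then $\beta$ satisfies (2.2), so the accepted step size is at least $\beta$. Take $\eta=\gamma c\beta^2$. ∎

Thus every stage is finite. Assume from now on that the algorithm does not stop, so that there are infinitely many stages. Since $f$ is bounded on $\Omega_0$, the values $R_j$ decrease to a finite limit $R_*$. By (A.2) and the monotonicity of $\{R_j\}$,

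$$R_*\le R_{j+M+1}=\max_{1\le i\le M+1}f(y_{j+i})<R_j\qquad\text{for all } j. \tag{A.3}$$

Let $a_j$ be the total size of the pairs used in the automatic steps of stage $j$, abandoned or not. Each such step multiplies $\Delta$ by $\delta$, so $\sum_ja_j\le\Delta_0/(1-\delta)$ and $a_j\to0$. Define the *length* of stage $j$ by

$$t_j=\begin{cases}a_j+\|\bar s_j\|+\|\bar d_j\|&\text{in a linesearch stage,}\\ a_j&\text{otherwise.}\end{cases}$$

Since step sizes are at most $1$, every point reached in stage $j$, including $y_{j+1}$, is within distance $t_j$ of $y_j$. Since the first step of the stage uses the pair at $y_j$, we also have $\|\bar s_j\|+\|\bar d_j\|\le t_j$.

**LEMMA A.2.** *The lengths $t_j$ tend to zero.*

*Proof.* Suppose that $t_j$ is bounded away from zero on an infinite set $J$. By compactness of $\Omega_0$ we may assume that, along $J$,

$$(y_{j+1},\dots,y_{j+M+1})\to(z_1,\dots,z_{M+1}).$$

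By (A.3), $\max_if(z_i)=R_*$. Let $p$ be the first index with $f(z_p)=R_*$.

The lengths $t_{j+p-1}$ are bounded away from zero for large $j\in J$. If $p=1$, this is the choice of $J$. If $p>1$, then $f(z_{p-1})<f(z_p)$, and so

$$t_{j+p-1}\ge\|y_{j+p}-y_{j+p-1}\|\to\|z_p-z_{p-1}\|>0.$$

Since $a_{j+p-1}\to0$, stage $j+p-1$ is a linesearch stage for large $j\in J$, and $\|\bar s_{j+p-1}\|+\|\bar d_{j+p-1}\|$ is bounded away from zero. By (A.1), no subsequence of these $q_{j+p-1}$ tends to zero. Hence there is $c>0$ with $q_{j+p-1}\le-c$ for large $j\in J$, and Lemma A.1 gives

$$f(y_{j+p})\le R_{j+p-1}-\eta .$$

In the limit this reads $R_*\le R_*-\eta$, a contradiction. ∎

**Proof of Theorem 2.1.** If the algorithm stops, the assertion is its stopping test. Otherwise Lemma A.2 applies. Any two consecutive iterates lie within $t_j$ of the same point $y_j\in\Omega_0$, where $j\to\infty$ as $k\to\infty$. Therefore $\{x_k\}$ is bounded, $\|x_{k+1}-x_k\|\to0$, and every limit point of $\{x_k\}$ is a limit point of $\{y_j\}$ and belongs to $\Omega_0$.

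(a) Since $\|\bar s_j\|+\|\bar d_j\|\le t_j\to0$, Condition 2′ gives $g(y_j)\to0$. Also $\bar d_j^{\,T}H(y_j)\bar d_j\to0$, because $H$ is bounded on $\Omega_0$. Condition 3 then gives $\min\{0,\lambda_{\min}(H(y_j))\}\to0$. By continuity, at every limit point $x_*$ the gradient vanishes and the Hessian is positive semidefinite.

Let $y_j\to x_*$ along an infinite set $J$, and let $w_j$ be a point $y_{j-i}$ attaining the maximum in (2.1). For $j\ge M$ we have $\|w_j-y_j\|\le\sum_{i=1}^Mt_{j-i}\to0$. Thus $w_j\to x_*$ along $J$, and $f(x_*)=\lim R_j=R_*$. By (A.3), $f(w_j)=R_j>f(x_*)$ for every $j$, so $x_*$ is not a local maximum point.

(b), (c) In both cases some limit point $x_*$ is isolated among the stationary points in $\Omega_0$. In (b) this follows from finiteness, and in (c) from the inverse function theorem applied to $g$ at the given limit point.

Suppose that $\{x_k\}$ does not converge to $x_*$. Choose $\rho>0$ so small that $\|x_k-x_*\|>\rho$ infinitely often and no stationary point in $\Omega_0$ is at distance $\rho$ from $x_*$. Since $x_*$ is a limit point, there are infinitely many $k$ with

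$$\|x_k-x_*\|\le\rho<\|x_{k+1}-x_*\|.$$

As $\|x_{k+1}-x_k\|\to0$, these $x_k$ have a limit point at distance exactly $\rho$ from $x_*$. This contradicts (a). Hence $x_k\to x_*$, and $H(x_*)$ is positive semidefinite by (a). In case (c) it is also nonsingular, hence positive definite, so $x_*$ is a local minimum point. ∎
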